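# Tight Bounds for Iterative Magnitude Pruning of Electrical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power distribution networks are built with loops but operated as trees. A classical way to choose the tree, due to Shirmohammadi and Hong (1989), is to open the line with the least current, recompute the currents, and repeat. Gupta, Khodabakhsh, Mortagy and Nikolova posed the analysis of this heuristic as an open problem. We settle it, and note that the heuristic is iterative magnitude pruning that protects a maximum spanning tree. On a single-source network with $\beta$ independent loops, it returns a tree whose loss is at most $64\beta$ times that of the unpruned network. Its worst-case approximation ratio is $\Theta(\beta)$, whereas pruning to the maximum spanning tree in one shot has ratio $\Theta(\beta^2)$. Unless P = NP, no polynomial-time algorithm achieves ratio $\beta^{1-\varepsilon}$.

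## 1. Introduction

Distribution grids contain spare lines for reliability, and operators open switches until the remaining lines form a spanning tree. Choosing the tree of least resistive loss is the *network reconfiguration* problem. One of the oldest methods for it is least-current switching (Merlin & Back, 1975; Shirmohammadi & Hong, 1989). It alternates between minimizing a quadratic loss and discarding the variable of smallest magnitude. The same loop is known in deep learning as Iterative Magnitude Pruning, or IMP (Han et al., 2015; Frankle & Carbin, 2019).

### 1.1. Related Work

Gupta et al. (2022) gave the first approximation guarantees for reconfiguration. Consider a network with $n$ vertices, $m$ edges and $\beta=m-n+1$ loops. They showed that a shortest-path tree is an $n$-approximation. They also showed that deleting edges at random, with probabilities derived from effective resistances, increases the loss by a factor of at most $\beta+1$ in expectation. Their Section 7 leaves open the analysis of the Shirmohammadi–Hong rule.

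Ito et al. (2024) later proved NP-hardness on grids. Wallisch et al. (2026) proved $n^{1-\varepsilon}$-hardness for networks with many sources. For a single source, they proved APX-hardness and gave an $O(\sqrt n)$-approximation when resistances are uniform.

For neural networks, Balwani & Krzyston (2022) studied IMP through the filtration of a layer by weight magnitude, building on Rieck et al. (2019). The zeroth-order topology of this filtration is carried by a maximum spanning tree (MST). They therefore proposed Topological IMP (T-IMP), which prunes by magnitude but only outside that tree.

To our knowledge, no polynomial bound on the ratio of least-current switching was known. A single step can double the loss, and the averaging argument for random deletion says nothing about this particular choice of edge.

### 1.2. Contributions

We observe that least-current switching is T-IMP with one edge removed per round. We follow the process by its magnitude threshold instead of its step count, and obtain the following results.

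- **A linear guarantee.** With one source, least-current switching increases the loss by a factor of at most $64\beta$, for all resistances, loads and tie-breaking rules (Theorem 3.5). The order $\beta$ is tight, even against the optimal tree (Theorem 4.1).
- **Voltages and generation.** We give an exponential tail bound on the final voltage drops (Corollary 3.6), and a factor $1+4\beta^2$ for arbitrary fixed injections (Theorem 3.7).
- **A benefit of iterating.** One-shot pruning has worst-case ratio $\Theta(\beta^2)$ (Theorem 4.2).
- **Near-optimality.** Ratios $\beta^{1-\varepsilon}$ and $n^{1-\varepsilon}$ are NP-hard to achieve with a single source (Theorem 4.3).

## 2. Background & Notation

We use the linear flow model of Gupta et al. (2022), in which the problem was posed.

### 2.1. Electrical Networks

A *network* is a connected graph $G=(V,E)$ with resistances $r_e>0$, a root $\rho$, and demands $d_a$ that sum to zero. We assume that its first Betti number $\beta=|E|-|V|+1$ is at least $1$. The network is *single-source* if $d_a\ge0$ for all $a\ne\rho$. A vertex with $d_a>0$ is a *load*.

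For a connected spanning subgraph $H$ and a function $\psi$ on $V$, put
$$\Delta_H\psi(a)=\sum_{b:\,ab\in H}\frac{\psi(a)-\psi(b)}{r_{ab}} .$$
On an oriented edge $e=(a,b)$, write $\nabla\psi(e)=\psi(a)-\psi(b)$. Summation by parts gives
$$\sum_a h(a)\,\Delta_H\psi(a)=\sum_{e\in H}\frac{\nabla\psi(e)\,\nabla h(e)}{r_e}. \tag{1}$$

The *voltage drop* in $H$ is the solution $\varphi$ of $\Delta_H\varphi=d$ with $\varphi(\rho)=0$. The *current* is $f_e=\nabla\varphi(e)/r_e$ on $H$, and zero elsewhere. With this convention, currents point from the loads towards the source. In a single-source network, $\varphi\ge0$ by the maximum principle.

The *loss* of $H$ is
$$\mathcal L(H)=\sum_e r_ef_e^2=\sum_a d_a\varphi(a).$$
Let $\mathrm{OPT}$ be the least loss of a spanning tree. The electrical current minimizes the loss among all flows that meet the demands, so $\mathcal L(G)\le\mathrm{OPT}$.

### 2.2. Least-Current Switching

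Start from $G_0=G$. For $i=0,\dots,\beta-1$:

1. Compute the voltage drop $\varphi_i$ and the current $f^i$ of $G_i$.
2. Among the edges of $G_i$ that are not bridges, choose one that minimizes $|f^i_e|$, breaking ties arbitrarily.
3. Delete it to obtain $G_{i+1}$.

The output is the spanning tree $T=G_\beta$, with voltage drop $\varphi_\beta$ and current $F=f^\beta$. When an edge $e\in T$ is oriented towards $\rho$, $F_e$ is the total demand that $e$ separates from $\rho$.

### 2.3. Persistence & Topological Pruning

Given edge weights $|f_e|$, the *superlevel filtration* consists of the graphs $(V,\{e:|f_e|\ge\theta\})$ as $\theta$ decreases. Its zeroth-order persistence records how the components merge. By Kruskal's algorithm, the merging edges form an MST.

A round of T-IMP keeps this MST, deletes some of the lightest remaining edges, and retrains. In our setting, retraining means recomputing the currents. *One-shot pruning* deletes all $\beta$ edges outside the MST in a single round. Spanning-tree heuristics of this kind are also used for reconfiguration (Ahmadi & Martí, 2015).

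## 3. A Topological Perspective on Least-Current Switching

We first identify the threshold that governs each round. We then bound the voltages from both sides at the moment this threshold first reaches a given level. All proofs are in Appendix A.

### 3.1. Maximum Spanning Trees & the Critical Current

**Definition 3.1.** For $i<\beta$, the *critical current* $t_i$ is the smallest weight $|f^i_e|$ of an edge of $G_i$ outside an MST of $G_i$. For $\theta>0$, let $i(\theta)$ be the first $i<\beta$ with $t_i\ge\theta$. If there is none, put $i(\theta)=\beta$.

By definition,
$$\sum_{j<i(\theta)}t_j\le\beta\theta. \tag{2}$$

**Lemma 3.2.** *The following hold for arbitrary demands.*

*(a) The critical current $t_i$ is the least weight of a non-bridge of $G_i$. The edge deleted in round $i$ is a lightest edge outside some MST.*

*(b) Every edge satisfies $|f^{i+1}_e-f^i_e|\le\min\{t_i,|f^i_e|\}$. In particular, no current ever reverses direction, and a zero current stays zero.*

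Part (a) identifies the heuristic with T-IMP. It also says that every cycle of $G_i$ lies in the superlevel set at $t_i$. This gives part (b), since the rerouted current is too small to reverse any edge that it uses.

The rest of the analysis rests on one observation.

> *When the critical current first reaches $\theta$, every edge of the final tree already carries its final current, or at least $\theta$. Until then, at most $\beta\theta$ units of current have been rerouted. At any given voltage level, this can double the drop of only $O(\beta\theta)$ units of load.*

### 3.2. Bounds on Voltage Drop & Loss

In this subsection the network is single-source. Let $P_a$ be the path in $T$ from $a$ to $\rho$, oriented towards $\rho$. Write $x_+=\max\{x,0\}$.

**Lemma 3.3.** *For every load $a$ and every $\theta>0$,*
$$\varphi_{i(\theta)}(a)\ \ge\ \sum_{e\in P_a}r_e\min\{F_e,\theta\}.$$

The next lemma is the main estimate. Although one round can double the loss, its effect on voltages capped at a level $s$ is bounded by $s$ times the deleted current.

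**Lemma 3.4.** *For every $i<\beta$ and every $s>0$,*
$$\sum_a d_a\Big(\min\{\varphi_{i+1}(a),s\}-\min\{\varphi_i(a),s\}\Big)_+\ \le\ t_i\,s .$$

For $y\ge0$, define the final and initial load profiles
$$\mu(y)=\sum_{a:\ \varphi_\beta(a)>y}d_a,\qquad \nu(y)=\sum_{a:\ \varphi_0(a)>y}d_a .$$
The two lemmas combine into a "good-$\lambda$" inequality of the kind introduced by Burkholder & Gundy (1970) for martingales.

**Theorem 3.5.** *For every single-source network, all $y\ge0$ and all $z>0$,*
$$\mu(y+z)\ \le\ \nu\!\left(\frac{z}{16\beta}\right)+\frac{\mu(y)}4. \tag{3}$$
*Consequently, least-current switching returns a tree with*
$$\mathcal L(T)\ \le\ 64\,\beta\,\mathcal L(G)\ \le\ 64\,\beta\,\mathrm{OPT}.$$

**Corollary 3.6.** *For every integer $k\ge1$, at most a fraction $4^{-k}$ of the total load has final voltage drop greater than $16k\beta\max_a\varphi_0(a)$.*

### 3.3. Networks with Generation

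Fixed generation at other vertices corresponds to negative demands. The proof of Lemma 3.4 does not cover this case, but stopping at a threshold still gives a polynomial bound.

**Theorem 3.7.** *For arbitrary demands, least-current switching satisfies $\mathcal L(T)\le(1+4\beta^2)\,\mathcal L(G)$.*

## 4. Worst-Case Networks & Results

Table 1 compares the guarantee above with the lower bounds of this section.

*Table 1. Worst-case ratio to OPT on single-source networks with $\beta\ge14$ loops.*

| Method | Lower bound | Upper bound |
|---|---|---|
| Least-current switching | $\beta/9$ | $64\beta$ |
| One-shot pruning | $\beta^2/648$ | $(\beta+1)^2$ |

### 4.1. Iterative versus One-Shot Pruning

Both lower bounds use a balanced Wheatstone circuit. Its cross line carries no current, so both methods discard it, although the cheap tree needs it.

**Theorem 4.1.** *For every $\beta\ge2$, there is a planar single-source network with $\beta$ loops, unit resistances and one load, on which every run of least-current switching has $\mathcal L(T)\ge(\beta/9)\,\mathrm{OPT}$.*

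*Over simple single-source networks with $n$ vertices and arbitrary resistances, the worst-case ratio is $\Theta(n^2)$.*

**Theorem 4.2.** *For arbitrary demands, one-shot pruning returns a tree of loss at most $(\beta+1)^2\mathcal L(G)$. For every $\beta\ge14$, there is a single-source network with $\beta$ loops and one load on which its loss is at least $(\beta^2/648)\,\mathrm{OPT}$.*

### 4.2. Limits on Efficient Pruning

**Theorem 4.3.** *Fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm approximates single-source reconfiguration within a factor $\beta^{1-\varepsilon}$, or within a factor $n^{1-\varepsilon}$.*

The reduction uses the two-disjoint-paths problem with two capacity classes, whose hardness is due to Guruswami et al. (2003). Shepherd & Vetta (2017) used that problem as a crossing gadget for confluent flows. We chain such gadgets with geometrically increasing loads.

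## 5. Discussion & Future Work

Least-current switching has approximation ratio $\Theta(\beta)$. In terms of the number of spare lines, this is within a factor $O(\beta^{\varepsilon})$ of what any efficient method can guarantee, unless P = NP. On dense networks, however, its worst case is a factor of order $n$ above that of a shortest-path tree.

We have not determined the best constant in Theorem 3.5. A load joined to the source by $\beta+1$ equal paths has $\mathcal L(T)=(\beta+1)\mathcal L(G)$, and this may be the worst case. With generation, our bounds leave the order of the ratio between $\beta$ and $\beta^2$. Schedules that delete several edges per round, and the nonlinear AC model, also remain to be analysed.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.2

(a) An edge outside an MST is not a bridge. A non-bridge inside the MST lies on the fundamental cycle of some outside edge, and that outside edge is no heavier. Hence the two minima agree. The deleted edge is a lightest edge of a cycle, so some MST omits it.

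(b) Orient the deleted edge as $(u,v)$, with $f^i_{uv}=t_i\ge0$, and put $\delta=\varphi_{i+1}-\varphi_i$. We have $\Delta_{G_{i+1}}\varphi_i=d-t_i(\mathbf 1_u-\mathbf 1_v)$, and so
$$\Delta_{G_{i+1}}\delta=t_i(\mathbf 1_u-\mathbf 1_v). \tag{4}$$

Thus, on $G_{i+1}$, the difference $f^{i+1}-f^i=\nabla\delta/r$ is a flow of value $t_i$ from $u$ to $v$. It is acyclic, because $\delta$ strictly decreases along it. It therefore decomposes into $u$–$v$ paths, and has magnitude at most $t_i$ on each edge. On the deleted edge, the change has magnitude exactly $t_i$.

A non-bridge of $G_i$ has $|f^i_e|\ge t_i$ by (a). The current on a bridge is fixed by the total demand on either side, so it does not change. Previously deleted edges keep current zero. This proves the inequality.

Each round therefore multiplies each current by a number in $[0,2]$, which gives the last assertion. ∎

### A.2. Proof of Lemma 3.3

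Let $i=i(\theta)$ and $e\in P_a$. Then $F_e\ge d_a>0$, so $f^i_e>0$ by Lemma 3.2(b).

If $e$ is a bridge of $G_i$, then $f^i_e=F_e$. Otherwise $i<\beta$, and $f^i_e\ge t_i\ge\theta$ by Lemma 3.2(a). Since $P_a\subseteq G_i$,
$$\varphi_i(a)=\sum_{e\in P_a}r_ef^i_e\ \ge\ \sum_{e\in P_a}r_e\min\{F_e,\theta\}.\qquad∎$$

### A.3. Proof of Lemma 3.4

Write $\varphi=\varphi_i$, $\varphi'=\varphi_{i+1}$ and $\delta=\varphi'-\varphi$. Let $u,v$ be as in (4).

**Step 1: subdivision.** Extend $\varphi$ and $\varphi'$ along each edge of $G_{i+1}$, linearly in resistance. Insert a vertex of zero demand wherever $\delta$ or $\varphi'-s$ changes sign in the interior of an edge. Call the resulting network $H$.

Subdivision does not change currents. Hence $\Delta_H\varphi'=d$, and (4) holds in $H$. By Lemma 3.2(b), every edge of $H$ satisfies
$$\nabla\varphi\,\nabla\varphi'\ge0. \tag{5}$$
Moreover, neither $\delta$ nor $\varphi'-s$ takes strictly opposite signs at the two ends of an edge of $H$.

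**Step 2: an inequality on each edge.** Put
$$\psi=\min\{\varphi',s\},\qquad h=\big(\min\{\varphi',s\}-\min\{\varphi,s\}\big)_+ .$$
We claim that on every edge of $H$,
$$\nabla\varphi'\,\nabla h\ \le\ \nabla\psi\,\nabla(\delta_+). \tag{6}$$
By Step 1, one of the following cases applies.

- *$\delta\le0$ at both ends.* Then $h$ and $\delta_+$ vanish at both ends, and both sides are zero.
- *$\delta\ge0$ and $\varphi'\le s$ at both ends.* Then $h=\delta_+$ and $\psi=\varphi'$ at both ends, so the two sides are equal.
- *$\delta\ge0$ and $\varphi'\ge s$ at both ends.* Then $\nabla\psi=0$. Also $h=(s-\varphi)_+$ is a non-increasing function of $\varphi$, so the left side is at most zero by (5).

**Step 3: the positive part of $\delta$.** We use the discrete form of Kato's inequality (Kato, 1972). If $\delta(a)>0$, then $\Delta_H(\delta_+)(a)\le\Delta_H\delta(a)$, because $\delta_+\ge\delta$ with equality at $a$. If $\delta(a)\le0$, then $\Delta_H(\delta_+)(a)\le0$, because $\delta_+$ attains its minimum at $a$. With (4), this gives
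$$\Delta_H(\delta_+)\le t_i\mathbf 1_u. \tag{7}$$

**Step 4: summation.** The network is single-source, so $0\le\psi\le s$. Applying (1), (6), (1) and (7) in turn,
$$\sum_a d_ah(a)=\sum_{e\in H}\frac{\nabla\varphi'\,\nabla h}{r_e}\le\sum_{e\in H}\frac{\nabla\psi\,\nabla(\delta_+)}{r_e}=\sum_a\psi(a)\,\Delta_H(\delta_+)(a)\le t_i\psi(u)\le t_is.\qquad∎$$

### A.4. Proofs of Theorem 3.5 and Corollary 3.6

Inequality (3) is trivial if $\mu(y)=0$. Otherwise set
$$\theta=\frac{\mu(y)}{8\beta},\qquad s=\frac z{8\beta},\qquad i=i(\theta).$$

**Large final drops are already visible at time $i$.** Let $a$ be a load with $\varphi_\beta(a)>y+z$. The function $\varphi_\beta$ decreases along $P_a$ to $0$. Let $Q$ be the initial segment of $P_a$ that ends at the first vertex where $\varphi_\beta\le y$. Then
$$\sum_{e\in Q}r_eF_e>z.$$

The tail of each $e\in Q$ has final drop greater than $y$, and so do all of its descendants in $T$. Hence $F_e\le\mu(y)$, which gives $\min\{F_e,\theta\}\ge F_e/(8\beta)$. By Lemma 3.3,
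$$\varphi_i(a)\ \ge\ \frac1{8\beta}\sum_{e\in Q}r_eF_e\ >\ s. \tag{8}$$

**Little load has moved that far by time $i$.** Sum Lemma 3.4 over the rounds $j<i$. Subadditivity of the positive part and (2) give
$$\sum_a d_a\big(\min\{\varphi_i(a),s\}-\min\{\varphi_0(a),s\}\big)_+\ \le\ s\beta\theta=\frac{s\,\mu(y)}8 .$$
Every term on the left is non-negative, since the term at $\rho$ is zero.

By (8), a load with $\varphi_\beta(a)>y+z$ and $\varphi_0(a)\le s/2$ contributes at least $d_as/2$. Such loads therefore have total demand at most $\mu(y)/4$. The other loads counted by $\mu(y+z)$ have total demand at most $\nu(s/2)$. This proves (3).

**Integration.** We have $\int_0^\infty\mu=\mathcal L(T)$ and $\int_0^\infty\nu=\mathcal L(G)$, and both are finite. Put $z=y$ in (3) and integrate over $y>0$:
$$\tfrac12\,\mathcal L(T)\ \le\ 16\beta\,\mathcal L(G)+\tfrac14\,\mathcal L(T).$$
Rearranging proves the theorem.

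For the corollary, we may assume that there is a load. Take $z=16\beta\max_a\varphi_0(a)>0$. The $\nu$ term in (3) then vanishes, so $\mu(kz)\le4^{-k}\mu(0)$ by induction on $k$. ∎

### A.5. Proof of Theorem 3.7

Orient the edges so that $f^0\ge0$. By Lemma 3.2(b), $f^i\ge0$ for all $i$.

The difference $w=F-f^0$ is a circulation. Decompose it as $w=\sum_C\lambda_C\chi_C$, where $\lambda_C>0$ and each $\chi_C$ is the signed indicator of a cycle whose signs agree with those of $w$. At most $\beta$ cycles are needed, because subtracting the largest admissible multiple of one cycle lowers the first Betti number of the support.

Let $C^+$ and $C^-$ be the positive and negative edges of $C$. Edges of $C^+$ have $F_e>0$, so they lie in $T$. Since $F\ge0$, every edge satisfies
$$\sum_{C:\ e\in C^-}\lambda_C=(-w_e)_+\le f^0_e. \tag{9}$$

**Each cycle survives until its own threshold.** Fix $C$, and put $\theta=\lambda_C/\beta$ and $i=i(\theta)$. For $e\in C^-$ and $j<i$, Lemma 3.2(b) and (9) give
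$$f^j_e\ \ge\ \lambda_C-j\theta\ \ge\ \theta\ >\ t_j .$$
So $e$ is not deleted in round $j$. Hence $C\subseteq G_i$. It follows that $i<\beta$, and that every edge of $C$ has $f^i_e\ge\theta$.

**Its resistance is therefore small.** On $C^-$ we have $f^i_e\le f^0_e+\beta\theta\le2f^0_e$. Kirchhoff's voltage law in $G_i$ says that $\sum_{C^+}r_ef^i_e=\sum_{C^-}r_ef^i_e$. Therefore
$$\theta\sum_{e\in C}r_e\ \le\ \sum_{e\in C}r_ef^i_e=2\sum_{e\in C^-}r_ef^i_e\ \le\ 4\sum_{e\in C^-}r_ef^0_e .$$
Multiply by $\beta\lambda_C$, sum over $C$, and use (9):
$$\sum_C\lambda_C^2\sum_{e\in C}r_e\ \le\ 4\beta\,\mathcal L(G).$$

The voltage law in $G$ gives $\sum_er_ef^0_ew_e=0$. By Cauchy–Schwarz, $w_e^2\le\beta\sum_{C\ni e}\lambda_C^2$. Hence
$$\mathcal L(T)=\mathcal L(G)+\sum_er_ew_e^2\ \le\ (1+4\beta^2)\,\mathcal L(G).\qquad∎$$

### A.6. Proof of Theorem 4.1

**The Wheatstone circuit.** Let $X$ be a two-terminal network of effective resistance $R$. Build $W(X)$ on four vertices $a,b,c,\rho$ as follows.

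- The pairs $ab$, $bc$ and $c\rho$ are joined by single edges of resistance $R$.
- The pairs $ac$ and $b\rho$ are joined by copies of $X$.
- The only load is $d_a=1$.

This network has $2\beta(X)+2$ loops. The circuit is balanced, so $bc$ carries no current and each copy of $X$ carries $1/2$. A tree containing the path $a,b,c,\rho$ shows that $\mathrm{OPT}\le3R$.

Without $bc$, every $a$–$\rho$ path crosses a copy of $X$ from one terminal to the other. We can also add any number of loops by attaching triangles of zero demand at $\rho$. These carry no current and affect no loss.

**The gadget.** Let $X_{p,q}$ consist of a complete bipartite graph $K_{p,q}$, one terminal joined to its $p$ left vertices, and the other terminal joined to its $q$ right vertices. Give the three successive layers of edges resistances $p$, $pq$ and $q$.

By symmetry, the edges of each layer carry equal non-zero currents, and $R=3$. Every path between the terminals has resistance at least $p+pq+q$. Finally, $\beta(X_{p,q})=pq-1$.

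In $W(X_{p,q})$, least-current switching deletes $bc$ before any edge of non-zero current. Whatever it does afterwards,
$$\mathcal L(T)/\mathrm{OPT}\ \ge\ (p+pq+q)/9 .$$

For the first claim, take $q=1$ and $p=\lfloor\beta/2\rfloor$, adding one triangle of unit resistances if $\beta$ is odd. The network is planar, and the ratio is at least $(2p+1)/9\ge\beta/9$. All resistances are integers, so each edge can be replaced by a path of unit resistances without changing the argument.

For the second claim, take $p=q=\lfloor(n-4)/4\rfloor$, and pad to $n$ vertices with leaves of zero demand. The ratio is $\Omega(n^2)$. The matching upper bound follows from Theorem 3.5, since $\beta\le n^2/2$. ∎

### A.7. Proof of Theorem 4.2

**Upper bound.** Let $e$ be an edge of the MST. Its current after pruning equals the net flow of $f^0$ across its fundamental cut. That cut contains $e$ and at most $\beta$ other edges, none heavier than $e$. The new current therefore has magnitude at most $(\beta+1)|f^0_e|$. Squaring, multiplying by $r_e$ and summing gives the bound.

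**Lower bound.** For $k\ge1$, construct a two-terminal network $Z_k$ as follows.

- Take a path $w_0,w_1,\dots,w_{2k+1}$, called the *spine*. Its ends are the terminals.
- The first and last spine edges have resistance $8$. The others have resistance $4$.
- Join each interior vertex of even index to $w_0$ by three new two-edge paths.
- Join each interior vertex of odd index to $w_{2k+1}$ in the same way.
- Every edge of these side paths has resistance $3$.

Assign potential $36$ to $w_0$, $24$ to the even interior vertices, $12$ to the odd interior vertices, and $0$ to $w_{2k+1}$. Interpolate along the side paths. Each spine edge then carries current of magnitude $3$, and each side path carries $2$.

Current is conserved at every non-terminal vertex, and the total current is $6k+3$. Hence $R=12/(2k+1)$. The spine has resistance $8k+12$, and $\beta(Z_k)=6k$.

In $W(Z_k)$, the two spines together with $ab$ and $c\rho$ form a cycle through $a$ and $\rho$. Every edge of this cycle is strictly heavier than every other edge. By Kruskal's algorithm, any MST contains all but one edge of the cycle, so its $a$–$\rho$ path contains a whole spine. Its ratio to OPT is at least
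$$\frac{8k+12}{3R}=\frac{(2k+3)(2k+1)}9 .$$

The network has $12k+2$ loops. Given $\beta\ge14$, take $k=\lfloor(\beta-2)/12\rfloor$ and pad with triangles. Then $2k+3\ge\beta/6$ and $2k+1\ge(\beta-7)/6\ge\beta/12$. The ratio is at least $\beta^2/648$. ∎

### A.8. Proof of Theorem 4.3

**The gadget.** Let $\Phi$ be a 3-CNF formula with $M$ clauses and $M'$ variables. Build a graph $J$ with *thick* and *thin* edges.

- Take vertices $c_0,\dots,c_M$. For each occurrence of a literal in clause $j$, add a vertex joined to $c_{j-1}$ and $c_j$ by thick edges.
- Take vertices $x_0,\dots,x_{M'}$. For each of the two literals of variable $i$, add a thin path from $x_{i-1}$ to $x_i$. It passes through one new vertex and then through all occurrences of that literal.

Let $N$ be the number of edges of $J$.

*Claim.* The formula $\Phi$ is satisfiable if and only if $J$ has a thick $c_0$–$c_M$ path and an $x_0$–$x_{M'}$ path that are vertex-disjoint.

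A thick $c_0$–$c_M$ path contains every $c_j$ and one occurrence from each clause. Every thick edge meets some $c_j$, so a path disjoint from it uses only thin edges. The second path thus follows one literal path for each variable. Declare those literals false. The occurrences on the thick path are then true, so $\Phi$ is satisfied.

Conversely, given a satisfying assignment, route the thick path through true occurrences and the thin path through the false literals. This proves the claim.

**The network.** Let $q\ge1$ be an integer and put $g=4^q$. Chain $gq$ copies of $J$, identifying $c_M$ of each copy with $c_0$ of the next. Divide the copies into consecutive *phases* $\ell=0,\dots,q-1$, with $g$ copies in each. Add a source $\rho$.

- Thick edges have resistance $1$. The first vertex $c_0$ has demand $g$; call it the *main load*.
- In each copy of phase $\ell$, the vertex $x_0$ has demand $2^\ell$, and $x_{M'}$ is joined to $\rho$ by a thin edge. All thin edges of this copy have resistance $g^24^{-\ell}$.
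- The last vertex $c_M$ is joined to $\rho$ by an edge of resistance $g=g^24^{-q}$. We regard it as a thin edge of phase $q$.

All other vertices except $\rho$ have demand zero. Both $n$ and $\beta$ are at most $3gqN$.

**If $\Phi$ is satisfiable.** Use the two disjoint paths in every copy, together with the edges to $\rho$. This gives a tree containing all loads, which extends to a spanning tree at no cost.

The main load incurs a loss of at most $gqN\cdot g^2$ on thick edges, and $g^3$ on its last edge. Each of the other $gq$ loads uses at most $N$ edges, at a loss of $g^2$ per edge. Hence $\mathrm{OPT}\le3qNg^3$.

**If $\Phi$ is unsatisfiable.** Take any spanning tree. Let $e$ be the first thin edge on the tree path from the main load to $\rho$, and let $\ell$ be its phase. Before reaching $e$, this path crosses every copy of phase less than $\ell$ along a thick $c_0$–$c_M$ path.

In any such copy, the tree path from $x_0$ to $\rho$ must reach $c_0$, $c_M$ or $x_{M'}$ before leaving the copy. In the first two cases it meets the thick path directly. In the third it does so by the claim. The demand at $x_0$ therefore also passes through $e$.

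The current on $e$ is thus at least $g+\sum_{l<\ell}g2^l=g2^\ell$. Its loss is at least $g^24^{-\ell}(g2^\ell)^2=g^4$.

**The gap.** The two cases differ by a factor of at least $g/(3qN)$. Choose $q=\lceil(3/\varepsilon)\log_4N\rceil$. The network then has polynomial size, and $g^\varepsilon\ge N^3>(3qN)^2$ for all large $N$. Consequently
$$\max\{n,\beta\}^{1-\varepsilon}\ \le\ 3qN\,g^{1-\varepsilon}\ <\ \frac g{3qN}.$$
An algorithm with either of the stated ratios would therefore decide whether $\Phi$ is satisfiable. ∎
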